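# Efficient Estimation of Average Effects in Short $T$ Panels When Units Move Slowly by Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a panel has as many periods ($T$) as coefficients ($k$), units with nearly singular regressors ruin the mean group estimator, and the available remedies fall short of the $\sqrt n$ rate by a power of $n$. In the leading designs of Pesaran and Yang (2023), however, the slopes are correlated with the parameters of the regressor process and not with its Gaussian innovations, so units become slow movers by chance. This paper asks what that feature is worth. Suppose the regressors contain an unobserved Gaussian component, however small, that is independent of the slopes. The local minimax mean squared error for the average effect is then of order $\sqrt{\log n}/n$ when $T=k$, and of order $(\log\log n)/n$ when $T=k+1$. The exact constants are obtained for any number of regressors. They are attained by a closed-form mean group estimator whose weights are cosines (Bessel functions if $T>k$) of the singular values of each unit's regressor matrix, taken with alternating signs. The estimator is asymptotically normal, and the usual mean group standard errors are valid. The efficiency bound and a matching estimator are also derived for panels with time effects and $T=k$.

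## 1 Introduction

If the slopes of a linear panel model differ across units and are related to the regressors, the fixed effects estimator need not converge to their mean. The mean group (MG) estimator of Pesaran and Smith (1995) avoids this problem by averaging unit-specific least squares estimates. In very short panels that average is dominated by *slow movers*, the units whose regressor matrices are almost singular. Regular estimation requires more periods than coefficients (Chamberlain, 1992).

Several remedies are available when $T=k$. Graham and Powell (2012) (GP) discard the slow movers and obtain rates approaching $n^{-1/3}$. Pesaran and Yang (2023) (PY) shrink their estimates instead, which gives the trimmed mean group (TMG) estimator. Sasaki and Ura (2026) correct the trimming bias by local polynomials. Chen, Jin and Ren (2026) extrapolate from nearby movers and, with a polynomial of order $r-1$, approach the rate $n^{-r/(2r+1)}$. Each of these rates loses a power of $n$.

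PY also offer an account of where correlated heterogeneity comes from. In their Section 2.1 and their Monte Carlo experiments, a unit's slope depends on the factor loading or the volatility of its regressor process, and is unrelated to the innovations. A slow mover in such a model is an ordinary unit whose innovations happened to cancel. Their asymptotic theory does not use this fact. It is natural to ask how accurately the average effect can be estimated when units move slowly by chance.

This paper answers the question for Gaussian innovations, with no model for the distribution of loadings, volatilities or slopes. It proposes a *cosine mean group* (CMG) estimator, which for $T=k=2$ is simply
$$
\frac1n\sum_{i=1}^n(1-\cos\lambda x_i)\,\hat\beta_i,\qquad x_i=(x_{i2}-x_{i1})/\sqrt2 .
$$
Its bias is exponentially small in $\lambda^2$, while its variance is linear in $\lambda$. With several regressors, the exponential bound is preserved by alternating the signs of the cosines along the ordered singular values. The resulting rate at $T=k$ is $(\log n)^{1/4}/\sqrt n$. Neither this rate nor the asymptotic variance can be improved in the local minimax sense. I am not aware of an earlier exact efficiency bound for the average effect at $T=k$.

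The gain comes from an assumption that the papers above do not make, and which excludes discrete regressors and exact stayers. If that assumption is replaced by smoothness of order $r$, the same estimator still attains the rate $n^{-r/(2r+1)}$.

The analysis draws on two other literatures. Nearly parametric rates, with exact constants, are known for estimating an analytic density at a point (Golubev and Levit, 1996; Belitser, 1998), and the order $\sqrt{\log n}/n$ arises for normal mixture densities (Kim, 2014). The target here is instead an integral over all units, with noise that explodes along a curved and singular set of matrices. Alternating sums over singular values appear in the Euler characteristic method for Wishart matrices. The change of variables in Lemma A.1, including the cancellation of the sign of its Jacobian, is essentially that of Takayama, Jiu, Kuriki and Zhang (2020), who use it to approximate tail probabilities.

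Section 2 states the model and Section 3 defines the estimator. Section 4 gives its limit distribution and the efficiency bound. Section 5 adds time effects, Section 6 evaluates the estimator in PY's baseline design, and Section 7 concludes. All proofs are in the mathematical appendix.

**Notations:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $\mathrm i=\sqrt{-1}$. The density of an array of independent $N(0,s^2)$ variables is $\varphi_s$, and $*$ denotes convolution. The constant $C$ may change from line to line and never depends on $n$ or $\lambda$.

## 2 Heterogeneous panels with chance variation in the regressors

Let
$$
y_{it}=\alpha_i+\beta_i'x_{it}+u_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
$$
with $p=k-1\ge1$ regressors and $T\ge k$. Put $m=T-1$ and $q=T-k+1$. Premultiply each unit's equations by an $m\times T$ matrix whose rows are orthonormal and orthogonal to the vector of ones. This removes $\alpha_i$ and leaves
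$$
y_i=X_i\beta_i+u_i, \tag{2.1}
$$
where $X_i$ is $m\times p$. The object of interest is $\beta_0=E(\beta_i)$, and the individual estimates are $\hat\beta_i=(X_i'X_i)^{-1}X_i'y_i$.

**Assumption 1 (sampling and errors).** The triples $(X_i,\beta_i,u_i)$ are IID, $E|\beta_i|^2<\infty$, $E(u_i\mid X_i)=0$ and $E(|u_i|^4\mid X_i)\le C$. The matrix $H(X)=E(u_iu_i'\mid X_i=X)$ is continuous and positive definite.

**Assumption 2 (chance variation).** For some $s>0$, $X_i=Z_i+s\mathcal E_i$, where $\mathcal E_i$ has independent $N(0,1)$ entries and is independent of $(Z_i,\beta_i)$.

Write $G$ for the law of $Z_i$. The density of $X_i$ is $f=\varphi_s*G$, which is smooth and positive.

**Remark 1.** Neither $Z_i$ nor $\mathcal E_i$ is observed. The law of $Z_i$ and its relation to $\beta_i$ are unrestricted, and $Z_i$ need not have any moments. The errors may be serially correlated and conditionally heteroskedastic.

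**Example 1.** Suppose that, given a latent type that includes $\beta_i$, the entries of $X_i$ are jointly Gaussian with any mean and a covariance matrix $\Sigma_i\succeq s^2I$. Splitting $\Sigma_i$ into $\Sigma_i-s^2I$ and $s^2I$ gives Assumption 2. This covers PY's process
$$
x_{it}=\alpha_{ix}+\gamma_{ix}F_t+\varsigma_i\varepsilon_{it}
$$
with Gaussian innovations, the factor path held fixed, $\varsigma_i\ge s$, and slopes that depend in any way on $(\alpha_{ix},\gamma_{ix},\varsigma_i)$. Their baseline design has $s^2=1/2$. Their Gaussian autoregressive designs, whose coefficients are at most $0.95$, satisfy the assumption with $s^2=1/78$.

### 2.1 Why does the origin of slow movers matter?

Let $T=k=2$, so that $X_i=x_i$ is a scalar. Before rescaling, the TMG weights are $w_i=\min(1,x_i^2/h^2)$. In PY's baseline design, as $h\to0$,
$$
E[w_i(\beta_i-\beta_0)]\sim-\frac{4h}{3\sqrt{2\pi}}\operatorname{Cov}(\beta_i,\varsigma_i^{-1}),\qquad E\Big(\frac{w_i^2u_i^2}{x_i^2}\Big)\sim\frac{8f(0)H(0)}{3h}.
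$$
Shrinkage takes weight from the less volatile types and does not return it. Balancing the two terms gives the rate $n^{-1/3}$.

The weight $1-\cos\lambda x_i$ also vanishes quadratically at zero, but it exceeds one nearby, and
$$
E(1-\cos\lambda x_i\mid Z_i,\beta_i)=1-e^{-s^2\lambda^2/2}\cos\lambda Z_i .
$$
What each type loses when it moves slowly is returned, almost exactly, when it moves a little faster.

## 3 A cosine mean group estimator

Write $X=\sum_{j=1}^p\sigma_ja_jv_j'$ for the singular value decomposition, in *increasing* order $\sigma_1<\dots<\sigma_p$. Let $\Lambda(t)$ be the average of $\cos(t\theta_1)$ over unit vectors $\theta\in\mathbb R^q$. Thus $\Lambda=\cos$ when $T=k$, and $\Lambda$ is the Bessel function $J_0$ when $T=k+1$. For a frequency $\lambda>0$, define
$$
W_\lambda(X)=\sum_{j=1}^p\big[1+(-1)^j\Lambda(\lambda\sigma_j)\big]v_jv_j' \tag{3.1}
$$
and
$$
\hat\beta_{CMG}=\frac1n\sum_{i=1}^n\tilde\beta_i,\qquad \tilde\beta_i=W_\lambda(X_i)\hat\beta_i . \tag{3.2}
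$$
The weight matrices have eigenvalues in $[0,2]$. Equivalently, $\tilde\beta_i=R_\lambda(X_i)y_i$, where
$$
R_\lambda(X)=\sum_{j=1}^p\frac{1+(-1)^j\Lambda(\lambda\sigma_j)}{\sigma_j}\,v_ja_j' .
$$
Let $\ell(\lambda)$ equal $\lambda$ if $T=k$, $\log\lambda$ if $T=k+1$, and $1$ if $T\ge k+2$.

**Theorem 1 (Finite sample bias and variance).** *There is a constant $C$, depending only on $T$ and $k$, such that for every nonrandom matrix $Z$,*
$$
\big\|E\,W_\lambda(Z+s\mathcal E_i)-I_p\big\|\le\rho(s\lambda),\qquad \rho(x)=C(1+x)^{2p-2}e^{-x^2/2}. \tag{3.3}
$$
*Under Assumptions 1 and 2, for $s\lambda\ge2$,*
$$
|E\hat\beta_{CMG}-\beta_0|\le\rho(s\lambda)\,E|\beta_i|,
$$
$$
\operatorname{tr}\operatorname{Var}(\hat\beta_{CMG})\le\frac Cn\Big[E|\beta_i|^2+\frac{\ell(s\lambda)}{s^2}\sup_X\|H(X)\|\Big].
$$

The proof is in Section A.2.1.

**Remark 2.** The alternating signs are essential. Take $T=k=3$, $Z=0$ and $s=1$. Lemma A.1 gives
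$$
E(\cos\lambda\sigma_1-\cos\lambda\sigma_2)=\tfrac\pi2\lambda^2e^{-\lambda^2/2},\qquad E(\cos\lambda\sigma_1+\cos\lambda\sigma_2)\sim8\lambda^{-4}.
$$
The obvious matrix weight $I_p-\cos\{\lambda(X'X)^{1/2}\}$ therefore leaves a polynomial bias.

**Remark 3.** If $T\ge k+2$, Lemma A.3 gives $E\sigma_1^{-2}<\infty$, so the unweighted MG estimator is already $\sqrt n$-consistent. The remaining sections concern $T=k$ and $T=k+1$.

## 4 Asymptotic properties of the CMG estimator

The limiting variance is an integral over the designs of exact stayers. Let $\mathcal S$ be the manifold of $m\times p$ matrices of rank $p-1$, and let $\mu$ be its surface measure (the unit mass at zero if $p=1$). For $Y\in\mathcal S$, let $v$ be a unit vector with $Yv=0$. Let $\Pi_Y$ be the orthogonal projection onto the $q$-dimensional space $\mathcal N_Y=\{z:Y'z=0\}$. Define
$$
V=\pi\int_{\mathcal S}f(Y)\operatorname{tr}[\Pi_YH(Y)]\,vv'\,\mu(dY). \tag{4.1}
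$$
This matrix is finite by Lemma A.4, and positive definite because $f>0$ and $v$ takes every direction. For $T=k=2$ it equals $\pi f(0)H(0)$.

### 4.1 The choice of frequency and robust inference

By Theorem 1 the bias is $O(n^{-1/2})$ once $\lambda$ is at least
$$
\lambda_n^*=s^{-1}\big[\log n+(2p-2)\log\log n\big]^{1/2}.
$$

**Theorem 2 (Asymptotic distribution).** *Let Assumptions 1 and 2 hold and $T\in\{k,k+1\}$. Suppose $\lambda=\lambda_n\ge\lambda_n^*$ for large $n$ and $\lambda_n^2/n\to0$. Then*
$$
\sqrt{n/\ell(\lambda_n)}\,(\hat\beta_{CMG}-\beta_0)\to_dN(0,V),
$$
$$
\frac1{n\,\ell(\lambda_n)}\sum_{i=1}^n(\tilde\beta_i-\hat\beta_{CMG})(\tilde\beta_i-\hat\beta_{CMG})'\to_pV .
$$

The proof is in Section A.2.2. Ordinary MG standard errors, computed from the $\tilde\beta_i$, are thus valid without bias correction.

**Remark 4.** It is not necessary to know $s$. The choice $\lambda_n=\sqrt{\log n}\,\log\log n$ satisfies the conditions for every $s>0$. Compared with $\lambda_n^*$, it multiplies the variance by a factor of order $\log\log n$ when $T=k$, and costs nothing asymptotically when $T=k+1$.

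### 4.2 The efficiency bound

Fix $s,\omega,b>0$ and any law $G$. Let $\mathcal P_\epsilon$ contain all data generating processes satisfying Assumption 2 in which:

- the law of $Z_i$ is within total variation distance $\epsilon$ of $G$;
- $E|\beta_i|^2\le b^2$;
- $u_i\sim N(0,\omega^2I_m)$, independently of $(Z_i,\mathcal E_i,\beta_i)$.

Let $V$ be (4.1) evaluated at $G$ and $H=\omega^2I_m$.

**Theorem 3 (Exact local minimax risk).** *Let $T\in\{k,k+1\}$ and $0\ne c\in\mathbb R^p$. With the infimum taken over all estimators,*
$$
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac n{\ell(\lambda_n^*)}\inf_{\hat\theta}\sup_{\mathcal P_\epsilon}E(\hat\theta-c'\beta_0)^2\ge c'Vc. \tag{4.2}
$$
*The CMG estimator with $\lambda=\lambda_n^*$ attains the bound:*
$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac n{\ell(\lambda_n^*)}\sup_{\mathcal P_\epsilon}E(c'\hat\beta_{CMG}-c'\beta_0)^2=c'Vc. \tag{4.3}
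$$

The proof is in Section A.2.3. The local minimax mean squared error is therefore
$$
\frac{c'Vc}{s}\,\frac{\sqrt{\log n}}n\quad\text{if }T=k,\qquad\qquad\frac{c'Vc}2\,\frac{\log\log n}n\quad\text{if }T=k+1 .
$$
In particular, the $\sqrt n$ rate is not uniformly attainable in either case, even when $s$ and the error distribution are known.

### 4.3 Regressors without a Gaussian component

**Proposition 1 (Finite smoothness).** *Let $T=k$ and let Assumption 1 hold. In place of Assumption 2, suppose that $X_i$ has a density $f$ and that $g(X)=f(X)E(\beta_i\mid X_i=X)$ has $r\ge1$ continuous derivatives. Suppose that $f$, $g$ and these derivatives are bounded by $C(1+|X|)^{-M}$ for some $M>p^2$. Then, for $\lambda\ge2$,*
$$
E|\hat\beta_{CMG}-\beta_0|^2\le C(\lambda^{-2r}+\lambda/n).
$$

The proof is in Section A.2.4. Taking $\lambda=n^{1/(2r+1)}$ gives the rate $n^{-r/(2r+1)}$. This is the exponent approached by Chen, Jin and Ren (2026), whose smoothness conditions concern functions of the determinant. Here a single family of weights serves every $r$.

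## 5 Panels with time effects

Let $T=k$ and
$$
y_i=\phi+X_i\beta_i+u_i, \tag{5.1}
$$
where $\phi\in\mathbb R^m$ contains the transformed time effects. For this case PY assume that $E[x_{it}'(\beta_i-\beta_0)]$ is constant over time. That condition generally fails if the slopes are correlated with the loadings in Example 1, and it is not imposed here. As in GP, the time effects are recovered from the slow movers. Define
$$
D_\lambda(X)=\sum_{j=1}^p(-1)^{j-1}\frac{\sin\lambda\sigma_j}{\sigma_j}\,a_ja_j' .
$$
Write $D_i=D_\lambda(X_i)$ and $R_i=R_\lambda(X_i)$, with sample means $\bar D$ and $\bar R$, and set
$$
\hat\phi=\bar D^{-1}\frac1n\sum_{i=1}^nD_iy_i,\qquad\hat\beta_{TE}=\frac1n\sum_{i=1}^nR_i(y_i-\hat\phi).
$$
The limiting variance involves
$$
D=\pi\int_{\mathcal S}f\,\Pi_Y\,d\mu,\qquad\Sigma=\pi\int_{\mathcal S}f\,\Pi_YH\Pi_Y\,d\mu,\qquad R=\lim_{\lambda\to\infty}E\,R_\lambda(X_i).
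$$

**Theorem 4 (Time effects when $T=k$).** *Consider model (5.1) under the assumptions and frequency conditions of Theorem 2.*

*(a) The limit $R$ exists, $D$ is positive definite, and*
$$
\sqrt{n/\lambda_n}\,(\hat\beta_{TE}-\beta_0)\to_dN(0,V_{TE}),\qquad V_{TE}=V+RD^{-1}\Sigma D^{-1}R'.
$$
*The sample covariance matrix of $(R_i-\bar R\bar D^{-1}D_i)(y_i-\hat\phi)$, divided by $\lambda_n$, converges in probability to $V_{TE}$.*

*(b) In the setting of Theorem 3, with the supremum also taken over $\phi$, the lower bound (4.2) holds with $V_{TE}$ in place of $V$.*

The proof is in Section A.2.5. At $\lambda=\lambda_n^*$, the asymptotic variance in (a) equals the bound in (b). If $X_i$ and $-X_i$ have the same law, then $R=0$ and unknown time effects cause no loss of efficiency.

## 6 Numerical illustration

PY's baseline design with $T=2$ and a medium degree of correlated heterogeneity can be evaluated without simulation. It has $x_i\mid\varsigma_i\sim N(0,\varsigma_i^2)$, with $\varsigma_i^2$ distributed as $(1+\chi_1^2)/2$. Also $E(\beta_i\mid\varsigma_i)=1+(\varsigma_i^2-1)/\sqrt2$, $E\beta_i^2=1.75$ and $H=21.87$.

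The bias of the CMG estimator is $-E(\beta_ie^{-\lambda^2\varsigma_i^2/2})$. For the variance, use the identities
$$
(1-\cos t)^2=2(1-\cos t)-\tfrac12(1-\cos2t),\qquad\frac{1-\cos\lambda x}{x^2}=\int_0^\lambda(\lambda-t)\cos(tx)\,dt .
$$
At $\lambda=\lambda_n^*=\sqrt{2\log n}$ they give
$$
n\operatorname{Var}(\hat\beta_{CMG})=H\Big[\lambda\sqrt{\pi/2}\,E\varsigma_i^{-1}-\tfrac32E\varsigma_i^{-2}\Big]+\tfrac32E\beta_i^2-1+O(n^{-1/2}),
$$
where $E\varsigma_i^{-1}\approx1.1167$ and $E\varsigma_i^{-2}\approx1.3114$.

**Table 1.** Bias and root mean squared error (RMSE) in PY's baseline design, $T=2$

| $n$ | CMG bias | TMG bias | CMG RMSE | TMG RMSE | GP RMSE |
|---|---|---|---|---|---|
| 1,000 | −0.008 | 0.026 | 0.269 | 0.299 | 0.653 |
| 2,000 | −0.005 | 0.015 | 0.197 | 0.224 | 0.523 |
| 5,000 | −0.003 | 0.016 | 0.130 | 0.150 | 0.398 |
| 10,000 | −0.002 | 0.016 | 0.095 | 0.116 | 0.302 |

*Notes:* The CMG entries use the formulas above, omitting the remainder. The other entries are simulation results from Table 3 of PY.

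At these sample sizes the RMSE of CMG is 10 to 18 per cent below that of TMG, and its bias is smaller. The comparison is illustrative, since the CMG frequency uses the true value of $s$.

## 7 Conclusions

The cost of an ultra-short panel depends on why some units hardly move. If the regressors contain Gaussian variation unrelated to the slopes, the polynomial loss from trimming can be avoided. What remains is a variance inflation of order $\sqrt{\log n}$ at $T=k$ and $\log\log n$ at $T=k+1$, and a reweighted mean group estimator attains the exact constants. The efficiency results are for spherical Gaussian errors, while the inference results allow general error covariances. Choosing the frequency from the data in finite samples remains open.

## References

Belitser, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* 4, 519–543.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

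Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Golubev, G. K. and B. Y. Levit (1996). Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics* 5, 357–368.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20, 1802–1818.

Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68, 79–113.

Pesaran, M. H. and L. Yang (2023). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680, revised version.

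Sasaki, Y. and T. Ura (2026). Slow movers in panel data. arXiv:2110.12041.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

Takayama, N., L. Jiu, S. Kuriki and Y. Zhang (2020). Computation of the expected Euler characteristic for the largest eigenvalue of a real non-central Wishart matrix. *Journal of Multivariate Analysis* 179. arXiv:1903.10099.

Weyl, H. (1939). On the volume of tubes. *American Journal of Mathematics* 61, 461–472.

# Mathematical Appendix

## A.1 Lemmas

For $Y\in\mathcal S$, let $\tau_1\le\dots\le\tau_{p-1}$ be its nonzero singular values, and put
$$
\Delta_Y(z)=\prod_{l=1}^{p-1}\big(1-|z|^2/\tau_l^2\big),\qquad z\in\mathcal N_Y .
$$
This is a polynomial in $z$ of degree $2p-2$. If $p=1$, set $\Delta_Y=1$ and $\tau_1=\infty$, and ignore all terms involving $\sigma_2$.

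**Lemma A.1.** *Let $\Phi(X,z,v)=\Phi(X,-z,-v)$ be nonnegative, or such that each term on the left below is integrable. Then*
$$
\int\sum_{j=1}^p\Phi(X,\sigma_ja_j,v_j)\,dX=\int_{\mathcal S}\int_{\mathcal N_Y}\Phi(Y+zv',z,v)\,|\Delta_Y(z)|\,dz\,\mu(dY).
$$
*Inserting $(-1)^{j-1}$ on the left replaces $|\Delta_Y|$ by $\Delta_Y$ on the right. Keeping only $j=1$ restricts the inner integral to $|z|<\tau_1$.*

**Proof.** Fix $Y\in\mathcal S$. After orthogonal changes of basis, its upper left block is $\operatorname{diag}(\tau_l)$ and its other entries vanish. Near $Y$, the manifold consists of the matrices
$$
\begin{pmatrix}A&w\\ \Gamma&\Gamma A^{-1}w\end{pmatrix},\qquad w\in\mathbb R^{p-1},\quad\Gamma\in\mathbb R^{q\times(p-1)} .
$$
The normal space at $Y$ is therefore $\{zv':z\in\mathcal N_Y\}$. The second fundamental form $S_z$ in the direction $zv'$ is the Hessian of $z'\Gamma A^{-1}w$ at $Y$. The quadratic part of this function is $\sum_lw_l(\Gamma'z)_l/\tau_l$, so the nonzero eigenvalues of $S_z$ are $\pm|z|/\tau_l$.

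For any Euclidean submanifold, the map that adds a normal vector to its base point has Jacobian $|\det(I-S_z)|$ (Weyl, 1939). Here this equals $|\Delta_Y(z)|$.

If $X=Y+zv'$, then $Xv=z$ and $X'z=|z|^2v$. Almost every $X$ has distinct positive singular values, and so has exactly $p$ preimages, given by $zv'=\sigma_ja_jv_j'$. The area formula gives the identity. At the $j$th preimage exactly $j-1$ of the $\tau_l$ are smaller than $|z|$, which proves the last two claims. ∎

**Lemma A.2.** *Let $X=Z+s\mathcal E$ with $Z$ fixed. The expectation of $\sum_j(-1)^{j-1}\Lambda(\lambda\sigma_j)v_jv_j'$ has spectral norm at most $\rho(s\lambda)$. If $q=1$, the same holds for*
$$
\sum_j(-1)^{j-1}\cos(\lambda\sigma_j)a_ja_j'\qquad\text{and}\qquad\sum_j(-1)^{j-1}\sin(\lambda\sigma_j)v_ja_j' .
$$

**Proof.** Let $\xi\sim N(0,I_q)$, and let $P$ be a polynomial of degree at most $2p-2$. For $\zeta\in\mathbb R^q$,
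$$
\big|E[P(\xi)e^{\mathrm i\zeta'\xi}]\big|=e^{-|\zeta|^2/2}\,|EP(\xi+\mathrm i\zeta)|\le C(1+|\zeta|)^{2p-2}e^{-|\zeta|^2/2}E|P(\xi)| .
$$
The inequality holds because $E|P(\xi)|$ is a norm on a finite-dimensional space, and hence controls the coefficients of $P$.

As a function of $z\in\mathcal N_Y$, $\varphi_s(Y+zv'-Z)$ is proportional to the normal density with mean $\Pi_YZv$ and covariance $s^2I$. Thus, for every unit vector $\theta\in\mathcal N_Y$ and a suitable constant in $\rho$,
$$
\Big|\int e^{\mathrm i\lambda\theta'z}\Delta_Y(z)\varphi_s(Y+zv'-Z)\,dz\Big|\le\frac{\rho(s\lambda)}p\int|\Delta_Y(z)|\,\varphi_s(Y+zv'-Z)\,dz. \tag{A.1}
$$
By Lemma A.1, the right side integrates over $\mathcal S$ to $\rho(s\lambda)$. By the signed form of that lemma, the first expectation equals
$$
\int_{\mathcal S}vv'\int_{\mathcal N_Y}\Lambda(\lambda|z|)\,\Delta_Y(z)\,\varphi_s(Y+zv'-Z)\,dz\,\mu(dY).
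$$
Since $\Lambda(\lambda|z|)$ is the average of $e^{\mathrm i\lambda\theta'z}$ over $\theta$, (A.1) gives the bound.

If $q=1$, write $z=ta$, where $a$ is a unit vector spanning $\mathcal N_Y$. The other two summands become $\cos(\lambda t)aa'$ and $\sin(\lambda t)va'$, and (A.1) applies in the same way. ∎

**Lemma A.3.** *Let $X=Z+s\mathcal E$ with $Z$ fixed. With $C$ depending only on $T$ and $k$,*
$$
\Pr(\sigma_j\le t)\le C(t/s)^{j(q+j-1)} .
$$
*Consequently $E\sigma_2^{-2}\le Cs^{-2}$, and $E\min(\lambda^2,\sigma_1^{-2})\le Cs^{-2}\ell(s\lambda)$ for $s\lambda\ge2$.*

**Proof.** If $\sigma_j\le t$, then $|Xw|\le t|w|$ on a $j$-dimensional subspace. Take a $p\times j$ basis matrix for it, and let $I$ index the rows of a $j\times j$ minor of largest absolute value. Change the basis so that these rows form the identity. By Cramer's rule, all entries are then at most one in absolute value.

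Each column of $X$ indexed by $I$ therefore lies within $t\sqrt p$ of the span of the $p-j$ columns outside $I$. Given those columns, these $j$ events are independent. Each has probability at most $C(t/s)^{q+j-1}$, because the span has codimension at least $q+j-1$. Summing over $I$ proves the first claim.

For $j=2$ the exponent is at least four, which bounds $E\sigma_2^{-2}$. The last claim follows from
$$
E\min(\lambda^2,\sigma_1^{-2})=\int_{1/\lambda}^\infty2t^{-3}\Pr(\sigma_1\le t)\,dt.\qquad∎
$$

**Lemma A.4.** *Let Assumption 2 hold and $q\in\{1,2\}$. Let $h(X,a,v)=h(X,-a,-v)$ be bounded and continuous, and let $|\kappa(t)|\le C\min(t^2,1)$. Put $\bar\kappa=\int_0^\infty\kappa(t)t^{-2}dt$ if $q=1$. If $q=2$, suppose that $\bar\kappa=\lim_{t\to\infty}\kappa(t)$ exists. Then, as $\lambda\to\infty$,*
$$
\frac1{\ell(\lambda)}E\Big[\frac{\kappa(\lambda\sigma_1)}{\sigma_1^2}h(X,a_1,v_1)\Big]\to\bar\kappa\int_{\mathcal S}f(Y)\int_{U_Y}h(Y,a,v)\,da\,\mu(dY).
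$$
*Here $U_Y$ is the unit sphere of $\mathcal N_Y$, with counting measure if $q=1$ and arc length if $q=2$. The limit is the integral against $G$ of a bounded function of $Z$.*

**Proof.** First fix $Z$. By Lemma A.1 with $z=ta$, the expectation equals
$$
\int_{\mathcal S}\int_{U_Y}\int_0^\infty\kappa(\lambda t)\,t^{q-3}\,\Psi(t)\,dt\,da\,\mu(dY),
$$
where
$$
\Psi(t)=1\{t<\tau_1\}\,\Delta_Y(ta)\,h(Y+tav',a,v)\,\varphi_s(Y+tav'-Z).
$$
This function is continuous at zero, and $|\Psi(t)|\le C_Z\,e^{-(|Y|^2+t^2)/(4s^2)}$.

The innermost integral, divided by $\ell(\lambda)$, tends to $\bar\kappa\Psi(0)$. For $q=1$, change the variable to $\lambda t$. For $q=2$, the ranges $t<L/\lambda$ and $t>1/L$ contribute $O(1)$ for fixed $L$. Between them, $\kappa(\lambda t)\Psi(t)$ is uniformly close to $\bar\kappa\Psi(0)$ when $L$ is large.

In both cases the normalized integral is at most $C_Z\,e^{-|Y|^2/(4s^2)}$. This bound is $\mu$-integrable. To see this, apply Lemma A.1 to $e^{-|X|^2/(4s^2)}$, and note that equivalence of norms gives
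$$
\int|\Delta_Y(z)|\,e^{-|z|^2/(4s^2)}dz\ge C^{-1}|\Delta_Y(0)|=C^{-1}.
$$
Dominated convergence now proves the result for fixed $Z$. By Lemma A.3, the normalized expectations, and hence their limits, are bounded uniformly in $Z$. Integrating against $G$ completes the proof. ∎

When $q=1$, each of $1-\cos t$, $(1-\cos t)^2$ and $\sin^2t$ has $\bar\kappa=\pi/2$. When $q=2$, both $1-J_0$ and $(1-J_0)^2$ have $\bar\kappa=1$. In all these cases,
$$
\bar\kappa\int_{U_Y}a'Ha\,da=\pi\operatorname{tr}(\Pi_YH). \tag{A.2}
$$

The last lemma supplies the lower bounds. Let $\varpi(Z)=(1+|Z|)^{-mp-1}$. Given $G$ and $\epsilon\in(0,1)$, let $G_0$ be $G$ conditioned on a ball of probability at least $1-\epsilon/2$, and let $G_1$ have density proportional to $\varpi$. Then
$$
G_\epsilon=(1-\epsilon/2)G_0+(\epsilon/2)G_1
$$
is within $\epsilon$ of $G$. With $f_\epsilon=\varphi_s*G_\epsilon$, and constants that may depend on $\epsilon$,
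$$
G_\epsilon(dZ)\ge C^{-1}\varpi(Z)\,dZ,\qquad f_\epsilon\ge C^{-1}\varpi,\qquad\varpi*G_\epsilon\le C\varpi. \tag{A.3}
$$

**Lemma A.5.** *Let $q\in\{1,2\}$, fix $\eta\in(0,1)$, and put $\lambda=(1-\eta)s^{-1}\sqrt{\log n}$. For each $n$, let $\dot\phi\in\mathbb R^m$, and let $\delta:\mathbb C^{m\times p}\to\mathbb C^p$ be entire and real on real matrices. Suppose that, for real $A$ and $B$,*
$$
|\delta(A+\mathrm iB)|\le C\lambda^2e^{\lambda|B|},\qquad|A\,\delta(A)|\le C\lambda .
$$
*Suppose also that, when $X$ has density $f_\epsilon$,*
$$
\frac{c'E\delta(X)}{\ell(\lambda)}\to\Upsilon\qquad\text{and}\qquad\frac{E|\dot\phi+X\delta(X)|^2}{\ell(\lambda)}\to\Upsilon>0 .
$$
*Then*
$$
\liminf_{n\to\infty}\frac n{\ell(\lambda)}\inf_{\hat\theta}\sup E(\hat\theta-c'\beta_0)^2\ge\omega^2\Upsilon,
$$
*where the supremum is over $\mathcal P_\epsilon$ and over time effects that are scalar multiples of $\dot\phi$.*

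**Proof.** *Step 1: approximating the density.* Let $\chi$ be smooth and even, equal to one on the unit ball and zero outside the ball of radius two. Let $\varphi^\lambda$ have Fourier transform $\chi(\Xi/\sqrt\lambda)\,e^{-s^2|\Xi|^2/2}$. Integrating by parts up to $mp+1$ times in the inversion formula gives
$$
|\varphi^\lambda(A+\mathrm iB)|\le C\varpi(A)e^{2\sqrt\lambda|B|},\qquad|\varphi^\lambda(A)-\varphi_s(A)|\le C\lambda^{-3}\varpi(A).
$$
The second bound uses the Gaussian tail beyond $|\Xi|=\sqrt\lambda$. By (A.3), the entire function $f^\lambda=\varphi^\lambda*G_\epsilon$ obeys the first bound, and $|f^\lambda/f_\epsilon-1|\le C\lambda^{-3}$ on real matrices.

*Step 2: undoing the convolution.* Put $g=f^\lambda\delta$. Following the device of Stefanski (1989), define $\gamma(Z)=E\,g(Z+\mathrm is\mathcal E)$, which is real by symmetry. If $\mathcal E^*$ is an independent copy of $\mathcal E$, the law of $\mathcal E^*+\mathrm i\mathcal E$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives
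$$
(\varphi_s*\gamma)(X)=E\,g\big(X+s(\mathcal E^*+\mathrm i\mathcal E)\big)=g(X).
$$
Since $Ee^{x|\mathcal E|}\le e^{x^2/2+Cx}$ for $x\ge0$, we have, for large $n$,
$$
|\gamma(Z)|\le C\lambda^2\varpi(Z)\,Ee^{s(\lambda+2\sqrt\lambda)|\mathcal E|}\le n^{(1-\eta)^2/2+o(1)}\varpi(Z)\le n^{(1-\eta)/2}\varpi(Z). \tag{A.4}
$$

*Step 3: a parametric submodel.* Let $\nu(\beta)$ be the density proportional to $\exp(-C_0\sqrt{1+|\beta|^2})$, with $C_0$ so large that its second moment is at most $b^2/2$. Its score $\psi=-\nabla\nu/\nu$ is bounded, with $\int\psi\nu=0$ and $\int\beta\psi'\nu=I_p$.

For $|\vartheta|\le\vartheta_n=n^{-1/2+\eta/4}$, let the time effect be $\vartheta\dot\phi$ and give $(Z,\beta)$ the law
$$
\nu(\beta)\,d\beta\,\big[G_\epsilon(dZ)+\vartheta\,\gamma(Z)'\psi(\beta)\,dZ\big].
$$
By (A.3) and (A.4), its density relative to the law at $\vartheta=0$ tends to one uniformly. The marginal law of $Z$ is $G_\epsilon$. The submodel therefore lies in $\mathcal P_\epsilon$ for large $n$.

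By Step 2, the conditional density of $\beta$ given $X$ is $\nu(\beta)[1+\vartheta\,d(X)'\psi(\beta)]$, where
$$
d=g/f_\epsilon=[1+O(\lambda^{-3})]\,\delta .
$$
Hence $c'\beta_0=\vartheta A_n$, where $A_n=c'Ed(X)\sim\Upsilon\ell(\lambda)$.

*Step 4: the information.* The law of $X$ does not depend on $\vartheta$. With $u=y-\vartheta\dot\phi-X\beta$, the conditional density of $y$ is
$$
\int\nu(\beta)\,[1+\vartheta d'\psi(\beta)]\,\varphi_\omega(u)\,d\beta .
$$
Integration by parts gives $\int\nu\,d'\psi\,\varphi_\omega\,d\beta=\omega^{-2}\int\nu\,u'Xd\,\varphi_\omega\,d\beta$. The score for $\vartheta$ is thus
$$
\omega^{-2}E_\vartheta\Big[u'\Big(\dot\phi+\frac{Xd}{1+\vartheta d'\psi}\Big)\,\Big|\,X,y\Big],
$$
which has mean zero. The fraction differs from $X\delta$ by at most $C\lambda(\lambda^{-3}+\vartheta_n\lambda^2)=o(1)$. By Jensen's inequality and the independence of $u$ from $(X,\beta)$, the Fisher information satisfies
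$$
\sup_{|\vartheta|\le\vartheta_n}I(\vartheta)\le[1+o(1)]\,\omega^{-2}\,\Upsilon\,\ell(\lambda).
$$

Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $\vartheta_n^{-1}\cos^2\{\pi\vartheta/(2\vartheta_n)\}$. It states that every estimator satisfies
$$
\sup_{|\vartheta|\le\vartheta_n}E_\vartheta(\hat\theta-\vartheta A_n)^2\ge\frac{A_n^2}{n\sup_\vartheta I(\vartheta)+\pi^2/\vartheta_n^2}.
$$
Since $\vartheta_n^{-2}=o(n)$, the result follows. ∎

## A.2 Proofs of the theorems and the proposition

### A.2.1 Proof of Theorem 1

Inequality (3.3) is the first claim of Lemma A.2. Suppressing the unit index on the singular values and vectors, write
$$
\tilde\beta_i=\xi_i+r_i,\qquad\xi_i=\frac{1-\Lambda(\lambda\sigma_1)}{\sigma_1}\,v_1a_1'u_i . \tag{A.5}
$$
Since $0\le1-\Lambda(t)\le\min(t,2)$,
$$
|\xi_i|\le2\min(\lambda,\sigma_1^{-1})\,|u_i|,\qquad|r_i|\le2|\beta_i|+2\sigma_2^{-1}|u_i| .
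$$
Lemma A.3 gives the variance bound. It also shows that $E|r_i|^2$ is bounded uniformly in $\lambda$ and $G$.

Because $E(u_i\mid X_i)=0$, we have $E\tilde\beta_i=E[W_\lambda(X_i)\beta_i]$. Conditioning on $(Z_i,\beta_i)$ and applying (3.3) gives the bias bound. ∎

### A.2.2 Proof of Theorem 2

Write $\ell_n=\ell(\lambda_n)\to\infty$. The function $\rho$ is eventually decreasing, so $\rho(s\lambda_n)\le\rho(s\lambda_n^*)=O(n^{-1/2})$. In (A.5), $E\xi_i=0$, and hence $Er_i=\beta_0+O(n^{-1/2})$. It follows that
$$
E\Big|\hat\beta_{CMG}-\beta_0-\frac1n\sum_i\xi_i\Big|^2\le\frac Cn . \tag{A.6}
$$
Apply Lemma A.4 with $\kappa=(1-\Lambda)^2$ and $h=[a'H(X)a]\,vv'$. By (A.2), $E(\xi_i\xi_i')/\ell_n\to V$. Lemma A.3 gives $E|\xi_i|^4\le C\lambda_n^2\ell_n$, so
$$
\frac{E|\xi_i|^4}{n\ell_n^2}\to0 .
$$
This is Lyapunov's condition, and with (A.6) it proves the normal limit.

The same bound and Chebyshev's inequality give $(n\ell_n)^{-1}\sum_i\xi_i\xi_i'\to_pV$. Also $(n\ell_n)^{-1}\sum_i|r_i-\hat\beta_{CMG}|^2\to_p0$. The second claim follows from the Cauchy–Schwarz inequality. ∎

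### A.2.3 Proof of Theorem 3

*Upper bound.* Inequality (A.6) holds uniformly over $\mathcal P_\epsilon$. By Lemma A.3, $E[(c'\xi_i)^2\mid Z_i]/\ell(\lambda_n^*)$ is bounded uniformly in $n$ and $Z_i$. Its expectation under any member of $\mathcal P_\epsilon$ is therefore within $C\epsilon$ of its expectation under $G$, which tends to $c'Vc$. This proves that the left side of (4.3) is at most $c'Vc$.

*Lower bound.* Let
$$
\mathcal H(X)=\begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad\mathcal M_\lambda(X)=\int_0^\lambda(\lambda-t)\,e^{\mathrm it\mathcal H(X)}\,dt .
$$
The matrix $\mathcal M_\lambda$ is entire in $X$. For real $A$ and $B$, $e^{\mathrm it\mathcal H(A)}$ is unitary and $\|\mathcal H(B)\|\le|B|$. The Lie product formula gives $\|e^{\mathrm it\mathcal H(A+\mathrm iB)}\|\le e^{t|B|}$, and so
$$
\|\mathcal M_\lambda(A+\mathrm iB)\|\le\lambda^2e^{\lambda|B|}. \tag{A.7}
$$
For real $X$, the lower right and lower left blocks of $\mathcal M_\lambda$ are $K_\lambda$ and $\mathrm iL_\lambda$, where
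$$
K_\lambda=\sum_j\frac{1-\cos\lambda\sigma_j}{\sigma_j^2}\,v_jv_j',\qquad L_\lambda=\sum_j\frac{\lambda\sigma_j-\sin\lambda\sigma_j}{\sigma_j^2}\,v_ja_j' .
$$
Let $\delta$ be the average of $K_{\lambda|\theta_1|}\,c$ over unit vectors $\theta\in\mathbb R^q$, so that
$$
\delta(X)=\sum_j\frac{1-\Lambda(\lambda\sigma_j)}{\sigma_j^2}\,v_jv_j'c .
$$
By (A.7) and $|X\delta(X)|\le\lambda|c|$, the growth conditions of Lemma A.5 hold.

Take $\dot\phi=0$. In both $c'E\delta$ and $E|X\delta|^2$, the terms with $j\ge2$ are bounded by Lemma A.3. For $j=1$, apply Lemma A.4 with $\kappa=1-\Lambda$ and $\kappa=(1-\Lambda)^2$, respectively. Both limits equal $\Upsilon=\omega^{-2}c'V_\epsilon c$, where $V_\epsilon$ is $V$ evaluated at $G_\epsilon$.

Finally, $\ell(\lambda)/\ell(\lambda_n^*)$ tends to $1-\eta$ if $q=1$ and to $1$ if $q=2$. The last claim of Lemma A.4 gives $V_\epsilon\to V$ as $\epsilon\to0$. Letting $\eta\to0$ and then $\epsilon\to0$ in Lemma A.5 proves (4.2), and hence equality in (4.3). ∎

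### A.2.4 Proof of Proposition 1

Put $w(X)=(1+|X|)^{-M}$, which is integrable. Since $f\le Cw\le C\,\varphi_1*w$, the moment bounds of Lemma A.3 hold under $f$ up to a constant. As in Section A.2.1, the variance is $O(\lambda/n)$.

By Lemma A.1, the bias is
$$
-\int_{\mathcal S}vv'\int_{\mathbb R}\cos(\lambda t)\,\Delta_Y(ta)\,g(Y+tav')\,dt\,\mu(dY).
$$
On any interval of unit length, $w(Y+tav')$ varies by a bounded factor. On such an interval, the $L^1$ norm of each derivative of the polynomial $\Delta_Y(ta)$ is at most $C$ times that of the polynomial itself. Hence, for $0\le l\le r$,
$$
\int\Big|\frac{\partial^l}{\partial t^l}\big[\Delta_Y(ta)\,g(Y+tav')\big]\Big|\,dt\le C\int|\Delta_Y(ta)|\,w(Y+tav')\,dt .
$$
By Lemma A.1, the right side integrates over $\mathcal S$ to $Cp\int w<\infty$. Integrating by parts $r$ times in $t$ bounds the bias by $C\lambda^{-r}$. ∎

### A.2.5 Proof of Theorem 4

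*Part (a).* Differentiation gives
$$
\frac{\partial D_\lambda}{\partial\lambda}=\sum_j(-1)^{j-1}\cos(\lambda\sigma_j)a_ja_j',\qquad\frac{\partial R_\lambda}{\partial\lambda}=\sum_j(-1)^{j-1}\sin(\lambda\sigma_j)v_ja_j' .
$$
By Lemma A.2, the expectations of these derivatives given $Z$ have norm at most $\rho(s\lambda)$, which is integrable in $\lambda$. At $\lambda=0$ we have $D_\lambda=0$ and $\|R_\lambda\|\le2/\sigma_2$. So $E(D_\lambda\mid Z)$ and $E(R_\lambda\mid Z)$ converge uniformly to bounded functions of $Z$. In particular, $R$ exists.

The limit of $ED_\lambda$ equals that of its running average. By Lemmas A.3 and A.4,
$$
\frac1\lambda\int_0^\lambda ED_t\,dt=\frac1\lambda E\sum_j(-1)^{j-1}\frac{1-\cos\lambda\sigma_j}{\sigma_j^2}\,a_ja_j'\to D .
$$
The matrix $D$ is positive definite because $f>0$ and $\mathcal N_Y$ takes every direction. Lemma A.3 gives $E\|D_i\|^2+E\|R_i\|^2=O(\lambda_n)$, so $\bar D\to_pD$ and $\bar R\to_pR$.

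Now
$$
\hat\beta_{TE}-\beta_0=\Big[\frac1n\sum_iR_i(y_i-\phi)-\beta_0\Big]-\bar R\bar D^{-1}\frac1n\sum_iD_i(y_i-\phi).
$$
The bracket is covered by (A.6). For the last sum, write
$$
D_i(y_i-\phi)=\xi_i^\dagger+r_i^\dagger,\qquad\xi_i^\dagger=\frac{\sin\lambda\sigma_1}{\sigma_1}\,a_1a_1'u_i .
$$
Since $D_iX_i=\sum_j(-1)^{j-1}\sin(\lambda\sigma_j)a_jv_j'$, Lemmas A.2 and A.3 give $Er_i^\dagger=O(n^{-1/2})$ and $E|r_i^\dagger|^2\le C$.

By Lemma A.4, $E(\xi_i^\dagger\xi_i^{\dagger\prime})/\lambda_n\to\Sigma$. Also $E(\xi_i\xi_i^{\dagger\prime})/\lambda_n\to0$, because the relevant function $h=(a'Ha)\,va'$ sums to zero over the two points of $U_Y$. The fourth moment bound of Section A.2.2 applies to $(\xi_i,\xi_i^\dagger)$ jointly. This proves the normal limit and shows that $\hat\phi\to_p\phi$.

The covariance claim follows as in Section A.2.2. Replacing $\phi$ by $\hat\phi$ has a negligible effect, since $(n\lambda_n)^{-1}\sum_i(\|R_i\|^2+\|D_i\|^2)=O_p(1)$.

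*Part (b).* Evaluate $V$, $D$ and $R$ at $G_\epsilon$. In Lemma A.5, take
$$
c_1=-D^{-1}R'c,\qquad\dot\phi=\lambda c_1,\qquad\delta=K_\lambda c-L_\lambda c_1 .
$$
Since $\sum_ja_ja_j'=I_m$ when $T=k$,
$$
\dot\phi+X\delta=\sum_j\frac{a_j}{\sigma_j}\big[(1-\cos\lambda\sigma_j)\,v_j'c+\sin(\lambda\sigma_j)\,a_j'c_1\big].
$$
This identity and (A.7) verify the growth conditions. The cross term vanishes as in part (a), so Lemmas A.3 and A.4 give
$$
\lambda^{-1}E|\dot\phi+X\delta|^2\to\omega^{-2}c'Vc+c_1'Dc_1 .
$$
Next, $\|L_\lambda-\int_0^\lambda R_t\,dt\|\le2\sigma_2^{-2}$, so $EL_\lambda/\lambda\to R$. Therefore
$$
\lambda^{-1}c'E\delta\to\omega^{-2}c'Vc-c'Rc_1 .
$$
Because $\Sigma=\omega^2D$ here, both limits equal $\omega^{-2}c'V_{TE}c$.

The matrices $V$, $D$ and $R$ are integrals of bounded functions of $Z$, so they converge to their values at $G$ as $\epsilon\to0$. Letting $\eta\to0$ and then $\epsilon\to0$ in Lemma A.5 completes the proof. ∎
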